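# Tight Bounds on the Number of Nests and Customer Types for Maximum Capture Problems under Generalized Extreme Value Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large an explicit choice model must be to replace an arbitrary generalized extreme value (GEV) model on $m$ alternatives. Every GEV model has a cross-nested logit approximation with $O(m/\varepsilon^2)$ nests. For all utility vectors and all choice sets, it preserves the generating function within a factor $1\pm\varepsilon$ and the choice probabilities within $\varepsilon$ in total variation. Likewise, every maximum capture instance with $m$ sites, with any number of zones and any random utility models, can be replaced by $O(m/\varepsilon^2)$ weighted deterministic customers. For every set of open sites, the errors in the facility demands sum to at most $\varepsilon$ times the captured demand. This gives an approximate mixed-integer linear formulation with $O(m/\varepsilon^2)$ additional variables and constraints. Both counts are optimal up to constant factors for small $\varepsilon$ with $1/\varepsilon$ bounded by a fixed polynomial in $m$. The upper bounds are existence results, and we do not give a polynomial-time construction.

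## 1. Introduction

In the maximum capture problem (MCP), a firm opens facilities at some of $m$ candidate sites to attract demand from its competitors. Customers choose by maximizing random utilities. Effective exact methods are available for the multinomial logit (MNL) model (Benati and Hansen 2002, Ljubić and Moreno 2018).

Dam, Ta and Mai (2021) formulated the MCP under arbitrary GEV models and proved that its objective is monotone and submodular. They used local search because a general GEV model need not have a closed form, and has no evident mixed-integer linear programming (MILP) formulation. They also recall that the cross-nested logit (CNL) model, which is explicit, can approximate any random utility model.

These two observations raise a quantitative question: how large must the explicit model be? An approximation for use in location planning should meet three requirements. It should hold for all location sets at once. Its error should be relative to the captured demand, which may be a small part of the market. It should also preserve how that demand is divided among the facilities.

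**Our contributions:** We answer the question up to constant factors.

1. Every GEV model is approximated by a CNL model with $O(m/\varepsilon^2)$ nests, uniformly over all utilities and with no change of utility scale (Theorem 2). The common nest parameter depends on the model and may be large.
2. Every MCP instance is approximated, facility by facility and with error relative to the captured demand, by $O(m/\varepsilon^2)$ deterministic customer types or MNL zones (Theorem 3). An approximate MILP formulation follows for all GEV models.
3. For every fixed integer $r\ge1$ and all small $\varepsilon$, both tasks require $\Omega(m\min\{\varepsilon^{-2},m^r\})$ nests, types or MNL zones in the worst case (Theorem 4). This holds even when every nest has its own parameter.

The upper bounds come from a linear program that removes a constant fraction of the nests. A dual solution of this program combines many utility vectors. Max-stability lets us merge them into a single random utility vector, and a single vector has only $m$ degrees of freedom. This step avoids the logarithmic factors of importance sampling. We do not optimize the constants.

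**Literature review:** The flexibility theorems of Dagsvik (1995), McFadden and Train (2000) and Fosgerau et al. (2013) are density statements. Chierichetti et al. (2021) show that $\widetilde\Theta(m)$ logit components are necessary and sufficient to approximate a random utility model on all choice sets, at fixed utilities and fixed additive error. Simulation-based MILP formulations of the MCP appear in Haase et al. (2016).

Relative error has been studied for function values. Coverage functions have approximations with $O(m^2/\varepsilon^2)$ points (Badanidiyuru et al. 2012), improved to $O(m\log m/\varepsilon^2)$ by Quanrud (2024). The theorem of Jambulapati et al. (2023) on sums of norms applies to the values of GEV generating functions, with polylogarithmic factors. Bounds linear in the dimension are known for quadratic forms (Batson et al. 2012) and have recently been announced for $\ell_1$ norms (Reis and Rothvoss 2026). We claim no priority for statements about values alone. Such statements do not control choices: $\max\{Y_1,Y_2\}$ and $\max\{Y_1,(1+\varepsilon)Y_2\}$ have nearly equal values, but predict opposite choices at $(1+\varepsilon/2,1)$.

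We borrow several techniques. Sparsification by repeated partial coloring is due to Reis and Rothvoss (2020), and partial coloring with a random linear objective to Eldan and Singh (2018). We use the margin argument for convex hulls of Koltchinskii and Panchenko (2002). Random unions appear in the sparsification theorem of Brakensiek and Guruswami (2025), and exponential races in the sketches of Cohen (1997). Our hard instances are related to the reconstruction arguments of Dwork and Yekhanin (2008) and Liberty et al. (2016).

**Paper outline:** Section 2 gives the models and some standard tools. Section 3 proves the upper bounds and Section 4 the lower bounds. Section 5 concludes.

**Notation:** We write $[m]=\{1,\dots,m\}$. The vector $\mathbf e^j$ is the $j$-th unit vector, $\mathbf 1_S$ is the indicator vector of $S$, and $\circ$ is the entrywise product. The constants $c,c_0,c_1$ are absolute, and $c$ may differ between statements.

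## 2. Generalized Extreme Value Models and the Maximum Capture Problem

### 2.1. Generalized Extreme Value Models

A *choice probability generating function* (CPGF) is a continuous function $G:\mathbb R^m_+\to\mathbb R_+$ with three properties. It is homogeneous of degree one. It is differentiable on the open orthant. Finally, $\exp(-G(e^{-t_1},\dots,e^{-t_m}))$ is the distribution function of a random vector in $\mathbb R^m$. The conditions of McFadden (1978) are the usual way to ensure this.

Let $Y_j=e^{v_j}$, where $v_j$ is the deterministic utility of alternative $j$. An unavailable alternative has $Y_j=0$. Put
$$d_j(\mathbf Y)=Y_j\,\frac{\partial G}{\partial Y_j}(\mathbf Y),$$
with $d_j(\mathbf Y)=0$ when $Y_j=0$. For $\mathbf Y\ne\mathbf 0$, the vector of choice probabilities is $\mathbf P(\mathbf Y,G)=\mathbf d(\mathbf Y)/G(\mathbf Y)$.

**Remark 1.** By the spectral representation of max-stable laws (Resnick 1987, Proposition 5.11), there is a finite measure $\nu$ on the unit simplex with
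$$G(\mathbf Y)=\int\max_j a_jY_j\,d\nu(\mathbf a).$$
For $\mathbf Y>\mathbf 0$, differentiability implies that ties for the maximum have $\nu$-measure zero. The same holds for ties at a positive maximum when $\mathbf Y$ has zero entries. Indeed, such a tie persists when the zeros are replaced by $1/n$, for all large $n$. Therefore
$$d_j(\mathbf Y)=\int a_jY_j\,\mathbb 1\{j\text{ attains the maximum}\}\,d\nu(\mathbf a).\tag{1}$$
By dominated convergence, $\mathbf d$ is continuous on $\mathbb R_+^m$. We also have $\|\mathbf d(\mathbf Y)\|_1=G(\mathbf Y)$, and
$$G(\mathbf Y)\ge\|\mathbf Y\|_\infty\min_jG(\mathbf e^j),\qquad \min_jG(\mathbf e^j)>0.\tag{2}$$

**The cross-nested logit model.** A CNL model with $N$ nests has a CPGF of the form
$$G(\mathbf Y)=\sum_{l\in[N]}\Big(\sum_{j\in[m]}(a^l_jY_j)^{\mu_l}\Big)^{1/\mu_l}=\sum_{l\in[N]}\|\mathbf a^l\circ\mathbf Y\|_{\mu_l},$$
where $\mathbf a^l\in\mathbb R^m_+$ and $1\le\mu_l<\infty$. The MNL model has $G(\mathbf Y)=\sum_jY_j$.

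### 2.2. The Maximum Capture Problem

An instance has a finite set $I$ of zones. Zone $i$ has a demand $q_i>0$ and a probability distribution over strict rankings of the $m$ sites and the competitor. When $S\subseteq[m]$ is open, each customer takes her best available option. Let $D_j(S)$ be the expected demand at site $j$, and let $f(S)=\sum_jD_j(S)$. The MCP is to maximize $f(S)$ over a given family $\mathcal S$.

This definition covers every random utility model without ties. In the GEV setting of Dam et al. (2021),
$$D_j(S)=\sum_{i\in I}q_i\,\frac{d^i_j(\mathbf 1_S\circ\mathbf Y^i)}{1+G^i(\mathbf 1_S\circ\mathbf Y^i)}.$$
An *MNL zone* is a zone of this form with $G^i(\mathbf Y)=\sum_jY_j$ and $\mathbf Y^i\in\mathbb R^m_+$. A *customer type* is a zone with a single ranking.

### 2.3. Probabilistic Tools

Throughout, $\xi_1,\xi_2,\dots$ are independent uniform signs.

**Remark 2.** We use three standard facts. See Vershynin (2018, Section 8.3) for (i), Shalev-Shwartz and Ben-David (2014, Lemma 26.9) for (ii), and Boucheron et al. (2013, Sections 2.5 and 6.1) for (iii).

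(i) If a family $\mathcal A$ of subsets of $[N]$ has VC dimension at most $v$, where $v\ge1$, then
$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_{l\in A}\xi_l\Big|\le c_0\sqrt{vN}.$$
For a family of events with VC dimension at most $v$, the largest deviation between probability and frequency in $N$ independent samples has mean at most $2c_0\sqrt{v/N}$.

(ii) If $U\subset\mathbb R^N$ is bounded and $\varphi$ is $\Lambda$-Lipschitz, then
$$\mathbb E\sup_{\mathbf u\in U}\sum_l\xi_l\varphi(u_l)\le\Lambda\,\mathbb E\sup_{\mathbf u\in U}\sum_l\xi_lu_l.$$

(iii) Suppose that each of $F_1,\dots,F_M$ depends on at most $n$ signs and changes by at most $\Lambda$ when one sign is flipped. Then
$$\mathbb E\max_i|F_i-\mathbb EF_i|\le\Lambda\sqrt{n\ln(2M)/2}.$$

## 3. Small Representations under GEV Models

We first prove a reduction theorem for nests without internal noise. We then apply it to GEV models and to the MCP.

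### 3.1. Reducing the Number of Elementary Nests

An *elementary nest* $l$ consists of a vector $\mathbf a^l\in\mathbb R^m_+$ and a strict priority order on $[m]$. Its *value* at $\mathbf Y$ is $g_l(\mathbf Y)=\max_ja^l_jY_j$. Its *winner* $j_l(\mathbf Y)$ is the maximizer of highest priority. We write
$$\mathbf d^l(\mathbf Y)=g_l(\mathbf Y)\,\mathbf e^{j_l(\mathbf Y)}.$$

Fix $N$ elementary nests. Let $U\subseteq\{-1,0,1\}^N$ be the set of all vectors with entries
$$u_l=\sigma_{j_l(\mathbf Y)}\,\mathbb 1\{g_l(\mathbf Y)>1\},\qquad \mathbf Y\in\mathbb R^m_+,\ \boldsymbol\sigma\in\{-1,1\}^m.$$
The first lemma shows that $U$ is small. Its counting argument is familiar from transportation problems and tropical convexity (Develin and Sturmfels 2004).

**Lemma 1 (Counting).** *The family of sets $\{l:g_l(\mathbf Y)>1,\ j_l(\mathbf Y)\in T\}$, for $\mathbf Y\in\mathbb R^m_+$ and $T\subseteq[m]$, has VC dimension less than $6m$. Consequently, with $c_1=5c_0$,*
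$$\mathbb E\sup_{\mathbf u\in\operatorname{conv}U}\sum_l\xi_lu_l\le c_1\sqrt{mN}.$$

*Proof:* Add an alternative $0$ with $a^l_0=Y_0=1$ and highest priority in every nest. Each $\mathbf Y$ now assigns every nest to a winner in $\{0,\dots,m\}$. We claim that, on any collection of nests, the assignment is determined by the number of nests that each alternative receives.

Suppose that $\mathbf Y$ and $\mathbf Y'$ give different assignments with equal counts. For each nest that moves, draw an arc from its winner at $\mathbf Y$ to its winner at $\mathbf Y'$. In-degrees equal out-degrees, so there is a cycle $j_1,\dots,j_p,j_{p+1}=j_1$. If $l_t$ is the nest on its $t$-th arc, then
$$a^{l_t}_{j_t}Y_{j_t}\ge a^{l_t}_{j_{t+1}}Y_{j_{t+1}},\qquad a^{l_t}_{j_{t+1}}Y'_{j_{t+1}}\ge a^{l_t}_{j_t}Y'_{j_t}.$$
Every left side is at least 1. The product of the $2p$ left sides equals the product of the right sides, so all the inequalities are equalities. Thus $j_1$ and $j_2$ tie for the maximum in nest $l_1$ at both vectors. The priority order cannot select a different one each time, which proves the claim.

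On $n$ nests there are therefore at most $\binom{n+m}{m}$ assignments, and at most $2^m\binom{n+m}{m}$ sets of the stated form. For $n=6m$ this is at most $(14e)^m<2^{6m}$, which bounds the VC dimension.

Each $\mathbf u\in U$ is a difference of two indicator vectors of such sets. A linear function has the same supremum on $U$ and on its convex hull. Remark 2(i) finishes the proof. ∎

The next lemma is the step that uses max-stability.

**Lemma 2 (Merging).** *Given finitely many pairs $(\mathbf Y^k,\boldsymbol\sigma^k)\in\mathbb R^m_+\times\{-1,1\}^m$, let*
$$w_l=\sum_kg_l(\mathbf Y^k),\qquad z_l=\sum_k\boldsymbol\sigma^k\cdot\mathbf d^l(\mathbf Y^k).$$
*Then the vector with entries $z_l(1-e^{-w_l})/w_l$ belongs to $\operatorname{conv}U$. Entries with $w_l=0$ are read as zero.*

*Proof:* Let $W_k$ be independent exponential variables of rate one. Define a random pair $(\mathbf Y,\boldsymbol\sigma)$ by $Y_j=\max_kY^k_j/W_k$ and $\sigma_j=\sigma^k_j$, where $k$ is the first index attaining this maximum. Then
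$$g_l(\mathbf Y)=\max_k\,g_l(\mathbf Y^k)/W_k.\tag{3}$$
If $w_l=0$, this is zero. Otherwise $1/g_l(\mathbf Y)$ is a minimum of independent exponential variables, so it is exponential with rate $w_l$. The index $k^*$ attaining (3) is almost surely unique. It is independent of $g_l(\mathbf Y)$, and equals $k$ with probability $g_l(\mathbf Y^k)/w_l$.

Since $k^*$ is unique, the maximizers of $a^l_jY_j$ are exactly the maximizers of $a^l_jY_j^{k^*}$. For each of them, $Y_j$ is attained only by $k^*$. Hence $j_l(\mathbf Y)=j_l(\mathbf Y^{k^*})$, and this winner takes its sign from $\boldsymbol\sigma^{k^*}$. It follows that
$$\mathbb E\big[\sigma_{j_l(\mathbf Y)}\mathbb 1\{g_l(\mathbf Y)>1\}\big]=(1-e^{-w_l})\,\frac{z_l}{w_l}.$$
The stated vector is thus the mean of a random element of $U$. ∎

**Lemma 3 (One reduction step).** *Let $\delta=64c_1\sqrt{m/N}$. There is $\mathbf x\in[-1,1]^N$, with at least $N/8$ entries equal to $-1$, such that*
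$$\Big\|\sum_lx_l\mathbf d^l(\mathbf Y)\Big\|_1\le\delta\sum_lg_l(\mathbf Y)\qquad\text{for all }\mathbf Y\in\mathbb R^m_+.\tag{4}$$

*Proof:* Let $\tau=8/\delta$, and let $\varphi(t)$ be $2\tau t$ clipped to $[-1,1]$. By Lemma 1 and Remark 2(ii), we can fix signs $\boldsymbol\xi$ such that
$$\sum_l\xi_l\varphi(u_l)\le2\tau c_1\sqrt{mN}=\frac N4\qquad\text{for all }\mathbf u\in\operatorname{conv}U.\tag{5}$$

Take any finite collection of pairs $(\mathbf Y^k,\boldsymbol\sigma^k)$, and consider the linear program
$$\max_{\mathbf x\in[-1,1]^N}\ \boldsymbol\xi\cdot\mathbf x\quad\text{subject to}\quad\sum_lx_l\,\boldsymbol\sigma^k\cdot\mathbf d^l(\mathbf Y^k)\le\delta\sum_lg_l(\mathbf Y^k)\quad\text{for all }k.\tag{P1}$$
It is feasible at $\mathbf 0$. Let $\mathbf x$ be optimal, with optimal dual multipliers $\lambda_k\ge0$. Put
$$w_l=\sum_k\lambda_kg_l(\mathbf Y^k),\qquad z_l=\sum_k\lambda_k\,\boldsymbol\sigma^k\cdot\mathbf d^l(\mathbf Y^k),\qquad R=\{l:|x_l|=1\}.$$
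The optimality conditions give $z_l=\xi_l$ for $l\notin R$, and $(\xi_l-z_l)x_l\ge0$ for $l\in R$. Together with complementary slackness, they give
$$\delta\sum_lw_l=\mathbf z\cdot\mathbf x\le\boldsymbol\xi\cdot\mathbf x\le N.$$
So at most $N/8$ indices have $w_l>\tau$.

Apply Lemma 2 to the pairs $(\lambda_k\mathbf Y^k/\tau,\boldsymbol\sigma^k)$. The vector with entries $u_l=z_l(1-e^{-w_l/\tau})/w_l$ lies in $\operatorname{conv}U$. If $l\notin R$ and $w_l\le\tau$, then $w_l\ge|z_l|=1$ and
$$\xi_lu_l=\frac{1-e^{-w_l/\tau}}{w_l}\ge\frac1{2\tau}.$$
For these indices $\xi_l\varphi(u_l)=1$. Every other term of (5) is at least $-1$. Hence
$$N-2|R|-N/4\le N/4,$$
that is, $|R|\ge N/4$.

The points of $[-1,1]^N$ with at least $N/4$ entries in $\{-1,1\}$ form a compact set. We have shown that any finitely many of the constraints can be met in this set. Hence one point of it meets the constraints for all $(\mathbf Y,\boldsymbol\sigma)$, which is (4). Finally, (4) is invariant under $\mathbf x\mapsto-\mathbf x$, so we may assume that at least $N/8$ entries equal $-1$. ∎

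**Theorem 1 (Nest reduction).** *For any finite collection of elementary nests and any $\varepsilon\in(0,1)$, there are weights $s_l\ge0$, at most $cm/\varepsilon^2$ of them nonzero, such that*
$$\Big\|\sum_l(s_l-1)\,\mathbf d^l(\mathbf Y)\Big\|_1\le\varepsilon\sum_lg_l(\mathbf Y)\qquad\text{for all }\mathbf Y\in\mathbb R^m_+.$$

*Proof:* Let $N^*=(2048c_1)^2m/\varepsilon^2$. While more than $N^*$ nests remain, apply Lemma 3, replace $\mathbf a^l$ by $(1+x_l)\mathbf a^l$, and discard the nests with $x_l=-1$. This multiplies $\mathbf d^l$ by $1+x_l$, and the remaining nests are again elementary.

Each round retains at most $7/8$ of the nests. The parameters $\delta_t$ of the rounds therefore satisfy
$$\sum_t\delta_t\le\frac{64c_1\sqrt{m/N^*}}{1-\sqrt{7/8}}\le\frac\varepsilon2.$$
Round $t$ changes $\sum_l\mathbf d^l(\mathbf Y)$ by at most $\delta_t$ times its current $\ell_1$ norm. The total relative error is at most $\prod_t(1+\delta_t)-1\le e^{\varepsilon/2}-1\le\varepsilon$. ∎

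### 3.2. Cross-Nested Approximation of GEV Models

We can now prove the main result.

**Theorem 2 (Cross-nested approximation).** *For every CPGF $G$ on $m$ alternatives and every $\varepsilon\in(0,1)$, there is a CNL model $\widehat G$, with at most $cm/\varepsilon^2$ nests and a common finite nest parameter, such that*
$$\|\widehat{\mathbf d}(\mathbf Y)-\mathbf d(\mathbf Y)\|_1\le\varepsilon\,G(\mathbf Y)\qquad\text{for all }\mathbf Y\in\mathbb R^m_+.\tag{6}$$
*In particular, for all $\mathbf Y\ne\mathbf 0$,*
$$|\widehat G(\mathbf Y)-G(\mathbf Y)|\le\varepsilon G(\mathbf Y),\qquad\|\mathbf P(\mathbf Y,\widehat G)-\mathbf P(\mathbf Y,G)\|_1\le2\varepsilon.$$
*If $G$ is itself a CNL model with a common parameter $\mu>1$, then $\widehat G$ can be a reweighted subset of its nests, with the same $\mu$.*

*Proof:* We first make the model finite. Let $|\nu|$ be the mass of the measure in Remark 1. Draw $n$ vectors independently from $\nu/|\nu|$, and give them a common priority order. For $\|\mathbf Y\|_\infty\le1$, each of these elementary nests satisfies
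$$d^l_j(\mathbf Y)=\int_0^1\mathbb 1\{g_l(\mathbf Y/t)>1,\ j_l(\mathbf Y/t)=j\}\,dt.$$
By (1), Lemma 1 and Remark 2(i), the sum $\frac{|\nu|}{n}\sum_l\mathbf d^l$ converges in probability to $\mathbf d$, uniformly on $[0,1]^m$. By (2) and homogeneity, some finite sample has $\ell_1$ error at most $\varepsilon G(\mathbf Y)/5$ for all $\mathbf Y$.

Apply Theorem 1 with accuracy $\varepsilon/5$, and absorb all weights into the vectors $\mathbf a^l$. We obtain $O(m/\varepsilon^2)$ elementary nests whose sum $\widetilde{\mathbf d}$ satisfies
$$\|\widetilde{\mathbf d}(\mathbf Y)-\mathbf d(\mathbf Y)\|_1\le\tfrac\varepsilon2\,G(\mathbf Y)\qquad\text{for all }\mathbf Y.\tag{7}$$

We next smooth these nests. For $\mu>1$, let $\zeta_1,\dots,\zeta_m$ be independent Fréchet variables with shape $\mu$ and mean one. For $\mathbf b\in\mathbb R^m_+\setminus\{\mathbf 0\}$, the variable $\max_jb_j\zeta_j$ has the law of $\|\mathbf b\|_\mu\zeta_1$. It is independent of the maximizing index, which equals $j$ with probability $b_j^\mu/\|\mathbf b\|_\mu^\mu$. Hence $\widehat G(\mathbf Y)=\sum_l\|\mathbf a^l\circ\mathbf Y\|_\mu$ satisfies
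$$\widehat{\mathbf d}(\mathbf Y)=\mathbb E\,\widetilde{\mathbf d}(\mathbf Y\circ\boldsymbol\zeta).\tag{8}$$
Since $\mathbb E\max_j\zeta_j=m^{1/\mu}$, (7) gives
$$\|\widehat{\mathbf d}(\mathbf Y)-\mathbf d(\mathbf Y)\|_1\le\tfrac\varepsilon2\,m^{1/\mu}G(\mathbf Y)+\mathbb E\|\mathbf d(\mathbf Y\circ\boldsymbol\zeta)-\mathbf d(\mathbf Y)\|_1.$$
As $\mu\to\infty$, each $\zeta_j$ tends to 1 in $L^1$. The map $\mathbf d$ is continuous and homogeneous of degree one, so the last term tends to zero uniformly on $\|\mathbf Y\|_\infty=1$. By (2) and homogeneity, (6) holds for large $\mu$.

Summing coordinates in (6) gives the bound on $\widehat G$. The bound on probabilities follows from
$$\big\|\widehat{\mathbf d}/\widehat G-\mathbf d/G\big\|_1\le\big(\|\widehat{\mathbf d}-\mathbf d\|_1+|\widehat G-G|\big)/G.$$
For the last assertion, apply Theorem 1 directly to the vectors $\mathbf a^l$ of $G$. Evaluate its inequality at $\mathbf Y\circ\boldsymbol\zeta$ and take expectations, using (8) for both models. ∎

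Inequality (6) also gives
$$\Big\|\frac{\widehat{\mathbf d}}{1+\widehat G}-\frac{\mathbf d}{1+G}\Big\|_1\le2\varepsilon\,\frac{G}{1+G}.$$
So replacing each $G^i$ by its approximation changes the facility demands by at most $2\varepsilon f(S)$ in total. The same approximation remains valid after any change in the deterministic utilities, such as a change of prices.

Suppose now that utilities may be rescaled and that an additive error is enough. Plain sampling then works, even outside the GEV family. We record this quantitative form of the argument of Dagsvik (1995), because Section 4 shows that it is also optimal.

**Proposition 1 (Additive random utility models).** *Consider an additive random utility model in which the difference of any two random terms has a continuous distribution. Let $\mathbf P(\mathbf Y)$ be its choice probabilities. For every $\varepsilon\in(0,1)$, there are $\alpha\in(0,1]$ and a CNL model $\widehat G$ with at most $cm/\varepsilon^2$ nests such that*
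$$\|\mathbf P(\mathbf Y^\alpha,\widehat G)-\mathbf P(\mathbf Y)\|_1\le\varepsilon\qquad\text{for all }\mathbf Y\ne\mathbf 0,$$
*where $\mathbf Y^\alpha$ is the entrywise power.*

*Proof:* Draw $N=O(m/\varepsilon^2)$ vectors of random terms, and exponentiate them to obtain $\mathbf a^l>\mathbf 0$. Scaling $\mathbf Y$ up removes the condition $g_l(\mathbf Y)>1$ in Lemma 1. By Remark 2(i), for some sample the distribution of the winners is within $\varepsilon/3$ of $\mathbf P(\mathbf Y)$ in $\ell_1$, for every $\mathbf Y\ne\mathbf 0$.

Average this statement over $\mathbf Y\circ\boldsymbol\zeta$. The uniform mixture of the probability vectors $(\mathbf a^l\circ\mathbf Y)^\mu/\|\mathbf a^l\circ\mathbf Y\|^\mu_\mu$ is then within $\varepsilon/3$ of $\mathbb E\,\mathbf P(\mathbf Y\circ\boldsymbol\zeta)$. The differences of the random terms have uniformly continuous distribution functions. Hence, for large $\mu$, this expectation is within $\varepsilon/3$ of $\mathbf P(\mathbf Y)$ for all $\mathbf Y\ne\mathbf 0$.

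Let $\widehat G$ have vectors $(\mathbf a^l)^\alpha$ and parameter $\mu/\alpha$. Then $\mathbf P(\mathbf Y^\alpha,\widehat G)$ is a mixture of the same probability vectors, with weights proportional to $\|\mathbf a^l\circ\mathbf Y\|_\mu^\alpha$. The ratio of any two weights is at most $(\max_{l,j}a^l_j/\min_{l,j}a^l_j)^\alpha$. A small $\alpha$ makes the resulting error at most $\varepsilon/3$. ∎

### 3.3. A Compact Formulation of the Maximum Capture Problem

Theorem 1 also applies to all zones together, which removes the dependence on $|I|$.

**Theorem 3 (Representative customers).** *For every MCP instance with $m$ sites and every $\varepsilon\in(0,1)$, there is an instance with at most $cm/\varepsilon^2$ customer types whose demands satisfy*
$$\sum_{j\in S}|\widehat D_j(S)-D_j(S)|\le\varepsilon f(S)\qquad\text{for all }S\subseteq[m].\tag{9}$$
*The same holds with MNL zones in place of customer types.*

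*Proof:* Pool the demand of all zones by ranking. Consider a ranking $l$ with pooled demand $q_l>0$, and let $A_l$ be the set of sites that it places above the competitor. Form an elementary nest with $\mathbf a^l=q_l\mathbf 1_{A_l}$, using the ranking as its priority order.

At $\mathbf Y=\mathbf 1_S$, this nest has value zero if $A_l\cap S=\emptyset$. Otherwise it has value $q_l$, and its winner is the preferred open site. Thus $\sum_ld^l_j(\mathbf 1_S)=D_j(S)$. Theorem 1 gives (9) with demands $\widehat q_l=s_lq_l$.

For MNL zones, use accuracy $\varepsilon/2$. Replace type $l$ by a zone in which the $t$-th worst site of $A_l$ has $Y_j=M^t$ and all other sites have $Y_j=0$. As $M\to\infty$, its demands converge to those of the type on each of the finitely many sets $S$. If $f(S)=0$, all demands are exactly zero. Hence (9) holds for large $M$. ∎

**Corollary 1 (MILP formulation).** *Let $X=\{\mathbf 1_S:S\in\mathcal S\}$, and take the customer types from Theorem 3. Consider*
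$$\max_{\mathbf x\in X,\ \mathbf y}\ \sum_l\widehat q_ly_l\quad\text{subject to}\quad y_l\le\sum_{j\in A_l}x_j,\quad0\le y_l\le1.\tag{P2}$$
*Its optimal value is within a factor $1\pm\varepsilon$ of the optimal captured demand. Each of its optimal solutions captures at least $(1-\varepsilon)/(1+\varepsilon)$ times that optimum.*

*Proof:* At $\mathbf x=\mathbf 1_S$, the best $\mathbf y$ has value $\sum_j\widehat D_j(S)$. By (9), this is within a factor $1\pm\varepsilon$ of $f(S)$. ∎

Problem (P2) adds $O(m/\varepsilon^2)$ variables and linear constraints to the description of $X$. The same customer types work for every feasible family $\mathcal S$.

## 4. Matching Lower Bounds

A logit nest has real parameters and can mix exponentially many rankings, so it might seem that far fewer nests would suffice. The next theorem excludes this. It uses only the vectors $\mathbf 1_S$, so rescaling utilities as in Proposition 1 does not help.

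**Theorem 4 (Optimality).** *For every integer $r\ge1$ there are $\gamma_r,\varepsilon_r>0$ such that the following hold for all $m$ and all $\varepsilon\in(0,\varepsilon_r]$. Put $N_0=\gamma_r\,m\min\{\varepsilon^{-2},m^r\}$.*

*(a) There is a CPGF $G$ such that every CNL model $\widehat G$ satisfying*
$$\|\mathbf P(\mathbf 1_S,\widehat G)-\mathbf P(\mathbf 1_S,G)\|_1\le\varepsilon\qquad\text{for all }S\ne\emptyset$$
*has at least $N_0$ nests.*

*(b) There is an MCP instance with MNL zones such that every instance made of MNL zones and customer types that satisfies (9) has at least $N_0$ zones.*

*Proof:* Let $Q=2^{r+1}$, $L=16Q$ and $n=\lfloor m/3\rfloor$. Let $\kappa\le1/r$ be a small positive constant depending only on $r$. We may assume that $n$ is large in terms of $r$, because for bounded $m$ a small $\gamma_r$ makes $N_0\le1$.

Let $k$ be the largest power of two with $k\le\kappa\min\{n,\varepsilon^{-2/r}\}$. A small $\varepsilon_r$ ensures that $k\ge1$. Put $K=k^r$. It suffices to prove a lower bound of $\Omega(nK)$, with a constant depending on $r$.

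We build one instance for each array of signs. We then show that small models cannot correlate with random signs as well as these instances do.

**Step 1: The instances.** Take two sets $J$ and $B$ of $n$ sites each, and $r$ further groups of $k$ sites each, all disjoint. A tuple $h\in[k]^r$ selects one site from each group. For $b\in B$, let $S_{hb}$ consist of $J$, the site $b$ and the $r$ selected sites.

Let $H^0$ be a Hadamard matrix of order $k$. Then $H_{hy}=\prod_{t\in[r]}H^0_{h_ty_t}$ defines a Hadamard matrix of order $K$. Given signs $\boldsymbol\xi=(\xi_{jhb})$ indexed by $J\times[k]^r\times B$, put
$$\chi_{jyb}=\operatorname{sign}\Big(\sum_hH_{hy}\,\xi_{jhb}\Big),\qquad\text{where }\operatorname{sign}(0)=1.$$

Create a customer of mass $1/(2^rKn)$ for each $(j,y,\boldsymbol\omega)\in J\times[k]^r\times\{-1,1\}^r$. Apart from $j$, she accepts only the following sites, and she prefers all of them to $j$:

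- site $p$ of group $t$, if $\omega_tH^0_{py_t}=-1$;
- site $b\in B$, if $\omega_1\cdots\omega_r\,\chi_{jyb}=-1$.

Suppose that $S_{hb}$ is open. For each $(j,y)$, exactly one $\boldsymbol\omega$ accepts none of the $r$ selected sites. That customer chooses $j$ exactly when $H_{hy}\chi_{jyb}=1$. The share of $j$ is therefore
$$P^*_{jhb}=\frac1{Qn}\Big(1+\frac1K\sum_yH_{hy}\chi_{jyb}\Big).\tag{10}$$

These shares are limits of shares in the required models. Let $A$ be the set of sites that a customer prefers to her site $j$.

- For (a), give her the nest $(Y_j^M+M\sum_{p\in A}Y_p^M)^{1/M}$. Put the unused alternatives in singleton nests.
- For (b), give her an MNL zone with weight $M$ on $j$, weight $M^2$ on each site of $A$, and weight zero elsewhere.

In both cases the shares converge to (10) as $M\to\infty$. Fix $M$ so that their $\ell_1$ error over $J$ is at most $\varepsilon$ on every $S_{hb}$.

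Suppose that for every $\boldsymbol\xi$ the instance has an approximation with at most $N$ nests or zones. We may assume that $N\le nK$.

**Step 2: The form of an approximation.** Call a product of $r$ subsets of $[k]$ a *box*. We claim that the approximate share of $j\in J$ in $S_{hb}$ has the form
$$P_{jhb}=\rho_{hb}\sum_{l\in[N]}p_{lj}\,\theta_l(h,b),\qquad\theta_l(h,b)=\Pr(h\in T_l,\ V_l\le u_{lb}).\tag{11}$$
Here $\rho_{hb},u_{lb}\in[0,1]$, $p_{lj}\ge0$ and $\sum_{l,j}p_{lj}\le2$. The box $T_l$ is random, and $V_l$ is uniform on $[0,1]$. They need not be independent.

For a CNL model, nests with no weight on $J$ have $p_{lj}=0$. For the other nests, put $Z_l=\sum_{j\in J}(a^l_j)^{\mu_l}$ and
$$p_{lj}=\frac{(a^l_j)^{\mu_l}Z_l^{1/\mu_l-1}}{\widehat G(\mathbf 1_J)},\qquad\rho_{hb}=\frac{\widehat G(\mathbf 1_J)}{\widehat G(\mathbf 1_{S_{hb}})}.$$
The $p_{lj}$ sum to one. The first equation of (11) holds with
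$$\theta_l(h,b)=\Big(1+\beta_b+\sum_{t\in[r]}\beta_{t,h_t}\Big)^{-s},\tag{12}$$
where $s=1-1/\mu_l$. Each $\beta$ is the entry of $(\mathbf a^l)^{\mu_l}/Z_l$ at the corresponding site.

If $s=0$, take $T_l=[k]^r$ and $u_{lb}=1$. If $s>0$, take independent variables $\Theta,W_0,\dots,W_r$ of rate one, where $\Theta$ is gamma with shape $s$ and each $W_t$ is exponential. Then (12) is the probability that $W_0/\Theta>\beta_b$ and $W_t/\Theta>\beta_{t,h_t}$ for all $t\in[r]$. The last $r$ conditions define a random box. The first has the required form with
$$V_l=(1+W_0/\Theta)^{-s},\qquad u_{lb}=(1+\beta_b)^{-s}.$$

For (b), take $\rho_{hb}=1$, and let $p_{lj}$ be the demand of zone $l$ at $j$ when $J$ is open. By (9), these numbers sum to at most $1+\varepsilon$. An MNL zone gives (12) with $s=1$ and nonnegative coefficients $\beta$. A customer type gives a deterministic box and $u_{lb}\in\{0,1\}$. This proves the claim.

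Round each $\rho_{hb}$ down to a multiple of $1/(nK)$. Let $\mathcal P$ be the set of all arrays (11) with such rounded values. For each $\boldsymbol\xi$, some $P\in\mathcal P$ satisfies
$$\sum_{j\in J}|P_{jhb}-P^*_{jhb}|\le2\varepsilon+\frac2{nK}\qquad\text{for all }h,b.\tag{13}$$

**Step 3: The instances correlate with their signs.** Let $\psi$ clip its argument to $[-2,2]$, and define
$$\Phi(\boldsymbol\xi,P)=\frac1{n^2K}\sum_{j,h,b}\xi_{jhb}\,\psi\big(\sqrt K\,(QnP_{jhb}-1)\big).$$
Take the signs independent and uniform. At $P=P^*$, the argument of $\psi$ is
$$t_{jhb}=K^{-1/2}\sum_yH_{hy}\chi_{jyb}.$$
Orthogonality gives $\sum_ht_{jhb}^2=K$. Khintchine's inequality gives
$$\mathbb E\sum_h\xi_{jhb}t_{jhb}=K^{-1/2}\sum_y\mathbb E\Big|\sum_hH_{hy}\xi_{jhb}\Big|\ge\frac K{\sqrt2}.$$
Since $|t-\psi(t)|\le t^2/8$, we obtain $\mathbb E\,\Phi(\boldsymbol\xi,P^*)\ge1/\sqrt2-1/8>0.58$.

Replacing $P^*$ by the array in (13) changes $\Phi$ by at most
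$$Q\sqrt K\Big(2\varepsilon+\frac2{nK}\Big)\le2Q\Big(\sqrt\kappa+\frac1n\Big)\le0.08,$$
for small $\kappa$ and large $n$. Therefore
$$\mathbb E\sup_{P\in\mathcal P}\Phi(\boldsymbol\xi,P)\ge\tfrac12.\tag{14}$$

**Step 4: Small models have less correlation.** Cover $\mathcal P$ by *cells*, each obtained by fixing all $\rho_{hb}$ and all levels $\ell_{lb}=\lceil Lu_{lb}\rceil$. The number of cells is at most
$$M_1=(nK+1)^{nK}(L+1)^{nN}.$$

Fix a cell. For $l\in[N]$, $j\in J$, a box $T$ and $v\in[L]$, put
$$X_{jb}(T)=\sum_{h\in T}\rho_{hb}\,\xi_{jhb},\qquad F_{ljTv}=\sum_{b:\,\ell_{lb}>v}X_{jb}(T)+\sum_{b:\,\ell_{lb}=v}|X_{jb}(T)|.$$
Each $X_{jb}(T)$ has mean zero and variance at most $K$. Hence
$$\mathbb EF_{ljTv}\le\sqrt K\;|\{b:\ell_{lb}=v\}|.$$
There are at most $M_2=NnL\,2^{rk}$ functions $F_{ljTv}$. Each depends on at most $nK$ signs and changes by at most 2 when one is flipped. Let $\Delta$ be the largest absolute deviation of any of them from its mean. By Remark 2(iii),
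$$\mathbb E\Delta\le\sqrt{2nK\ln(2M_2)}.$$

If $\lceil LV_l\rceil=v$, then $V_l\le u_{lb}$ holds whenever $\ell_{lb}>v$ and fails whenever $\ell_{lb}<v$. Moreover, $\lceil LV_l\rceil$ is uniform on $[L]$. Every array in the cell therefore satisfies, for all $l$ and $j$,
$$\sum_{h,b}\xi_{jhb}\,\rho_{hb}\,\theta_l(h,b)\le\mathbb E_{T_l,V_l}\big[F_{l,j,T_l,\lceil LV_l\rceil}\big]\le\frac{n\sqrt K}L+\Delta.$$
Multiply by $p_{lj}$ and sum over $l$ and $j$. Remark 2(ii), with Lipschitz constant $Qn\sqrt K$, gives
$$\mathbb E\sup_{P\text{ in the cell}}\Phi(\boldsymbol\xi,P)\le\frac{2Q}L+2Q\sqrt{\frac{2\ln(2M_2)}n}\le\frac14.$$
For the last inequality, $2Q/L=1/8$. Also $\ln(2M_2)/n\le r\kappa+o(1)$, because $N\le nK\le n^{r+1}$.

The supremum over a cell changes by at most $4/(n^2K)$ when one of the $n^2K$ signs is flipped. By Remark 2(iii) and (14),
$$\frac12\le\frac14+\sqrt{\frac{8\ln(2M_1)}{n^2K}}.$$
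Thus $\ln(2M_1)\ge n^2K/128$. For large $n$ we have $\ln2+nK\ln(nK+1)\le n^2K/256$. It follows that
$$N\ge\frac{nK}{256\ln(L+1)},$$
as required. ∎

## 5. Conclusion

We have shown that $O(m/\varepsilon^2)$ nests suffice to reproduce the generating function and the choice probabilities of any GEV model at all utilities. The same number of customer types reproduces the facility demands of any maximum capture instance, with total error relative to the captured demand. Both counts are optimal for small $\varepsilon$ when $1/\varepsilon$ is polynomially bounded in $m$. In particular, the MCP has a compact approximate MILP formulation under every GEV model, even when the generating function has no closed form.

The constraints of (P1) range over all utility vectors and sign patterns, and we do not know how to obtain these approximations in polynomial time. It also remains to determine the optimal number of nests when $m$ is fixed and $\varepsilon$ tends to zero.
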